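# Stochastic Submodular Maximization: The Adaptivity Gap Below e/(e−1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptivity gap of monotone stochastic submodular maximization is at most $e/(e-1)$, and this is tight over all distributions. We show how the gap depends on the distributions. If every element succeeds with probability $p$, the gap is exactly $1/(1-mp(1-p)^m)$, where $m=\lfloor 1/p\rfloor$. For fair coins it is $4/3$. The upper bound holds for every cardinality constraint and every representable matroid. For arbitrary distributions that take their largest value with probability at least $p$, we improve the guarantee of non-adaptive policies under a cardinality constraint from $1-1/e$ to $1-1/e+\Omega(p)$. The linear dependence on $p$ is optimal.

## 1 Introduction

Submodular functions are the standard model of diminishing returns. Writing $\vee$ and $\wedge$ for the coordinate-wise maximum and minimum, we call $f:[0,1]^n\to\mathbb R_+$ submodular if

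$$f(a\vee b)+f(a\wedge b)\le f(a)+f(b)\qquad\text{for all }a,b.$$

In many applications the contribution of a selected element is random: a sensor may break, or a project may return only part of its potential. An *adaptive* policy sees each outcome before making its next choice, while a *non-adaptive* policy commits to a set in advance. The largest ratio between their optimal values is the *adaptivity gap*.

Asadpour, Nazerzadeh and Saberi [3] proved that for monotone $f$, independent outcomes and a cardinality constraint, the gap is at most $e/(e-1)\approx1.582$. Asadpour and Nazerzadeh [2] extended the bound to matroids and gave a matching example. In that example the success probability of each element tends to zero. It therefore does not tell us what adaptivity is worth when, say, each sensor works half of the time.

**Our Results:** For $0<p\le1$ define

$$\varphi(p)=1-mp(1-p)^m,\qquad m=\lfloor1/p\rfloor .$$

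In Section 3 we prove that if each element succeeds with probability $p$, the adaptivity gap is exactly $1/\varphi(p)$. The upper bound holds for every matroid that is representable over some field, which includes cardinality constraints and partition, laminar and graphic matroids. The table compares it with the best earlier bound we know. That bound is the smaller of $e/(e-1)$ and $1/p$, the latter obtained by choosing the set that is best when all elements succeed.

| $p$ | $0.1$ | $1/4$ | $1/3$ | $1/2$ | $3/4$ | $0.9$ |
|---|---|---|---|---|---|---|
| earlier bound | 1.582 | 1.582 | 1.582 | 1.582 | 1.333 | 1.111 |
| exact gap | 1.535 | 1.463 | 1.421 | 1.333 | 1.231 | 1.099 |

The proof packs the successful elements of about $1/p$ runs of the optimal policy into one feasible set. Its main tool is an exchange lemma for decision trees, which we prove in the exterior algebra.

Section 4 treats the full model of [3], with arbitrary and possibly different distributions. Suppose each variable takes its largest value with probability at least $p$. We show that, for every budget $k$, some non-adaptive policy obtains a fraction

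$$\max\Big\{1-e^{-1-p/120},\ \frac1{2-p}\Big\}$$

of the adaptive optimum. Consequently, the worst-case gap for a given distribution is below $e/(e-1)$ if and only if the distribution has an atom at the top of its support. If elements may be chosen repeatedly, we obtain the fraction $\varphi(p)/(1+\frac1{2\sqrt k})$, which is asymptotically tight for every distribution with a top atom of mass $p$.

We do not determine the exact gap for general distributions without repetition, or for non-representable matroids. Our theorems concern the existence of good non-adaptive policies. Polynomial time already suffices for $1-1/e-\epsilon$ of the adaptive optimum [2]. For every $p$ the class in Section 4 contains deterministic maximum coverage, so no efficient algorithm achieves a constant above $1-1/e$ on it unless P = NP [8].

### 1.1 Related Work

Hellerstein, Kletenik and Lin [12] gave a distribution-dependent bound of $1/\tau$ for binary states and general constraints, where $\tau$ is the smallest probability of a state. This bound is never below 2. For prefix-closed constraints, Gupta, Nagarajan and Singla [11] proved a gap of at most 3, and Bradac, Singla and Zuzic [4] proved the tight bound 2. Both papers simulate the adaptive policy and evaluate its choices on fresh outcomes, an idea that we use in Section 4. Qiu and Singla [15] derived the bound $e/(e-1)$ from a negative dependence property of the constraint. For influence maximization with full-adoption feedback, where outcomes are dependent, the gap is larger [6].

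Our exchange lemma is an adaptive relative of the exchange theorems of Greene [10] and of Donald and Tobey [7], which concern fixed bases. Oki and Schwarcz [14] give further exchange properties of representable matroids. The elimination of leading terms in our proof is familiar from algebraic shifting [13] and from lower bounds on slice rank [16].

## 2 Problem Definition

We are given independent random variables $X_1,\dots,X_n\in[0,1]$ and a measurable, monotone, submodular function $f:[0,1]^n\to\mathbb R_+$. For a vector $z$ and a set $S\subseteq[n]$, let $z_S$ agree with $z$ on $S$ and vanish elsewhere. We write $|z|=\sum_i z_i$, and $\mathbf 1_S$ and $\mathbf 1_i$ denote indicator vectors. The value of a set is $F(S)=\mathbb E f(X_S)$.

The feasible sets are those of size at most $k$, except in Section 3, where they are the independent sets of a matroid. An adaptive policy builds a feasible set $S$ one element at a time, observing $X_i$ when it chooses $i$. Its *outcome* is $O=X_S$ and its value is $\mathbb Ef(O)$. Let $\mathrm{OPT}$ be the supremum of these values, and let $\mathrm{NA}$ be the maximum of $F(S)$ over feasible sets.

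Let $t_i$ be the largest point in the support of $X_i$. We call $p_i=\Pr[X_i=t_i]$ the *top probability* of $i$.

We use submodularity in the form

$$f(b\vee c)-f(b)\le f(a\vee c)-f(a)\qquad\text{whenever }a\le b. \tag{1}$$

This follows by applying the definition to $b$ and $a\vee c$, since $b\wedge(a\vee c)\ge a$ and $f$ is monotone.

Given $p$, we write $m=\lfloor1/p\rfloor$ and $r=1-mp\in[0,p)$. Then $1-\varphi(p)=(1-r)(1-p)^m$. Since $(1-p)^{r/p}\le1-r\le e^{-r}$, we have

$$\frac{1-p}{e}\le(1-p)^{1/p}\le1-\varphi(p)<\frac1e. \tag{2}$$

We set $\varphi(0)=1-1/e$, which is the limit of $\varphi$ at zero.

### 2.1 An Example: Covering Groups by Repeated Trials

The following is the example of [2], with its parameters adjusted to a given distribution. Let all variables have distribution $G$, which is not concentrated at zero. Fix a threshold $\beta>0$ with $a=\Pr[X_i\ge\beta]>0$. There are $N$ groups of $k$ elements each, and the budget is $k=\lfloor N/a\rfloor$. Let $f(z)$ count the groups that contain an element with $z_i\ge\beta$. This function is monotone and submodular.

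**Lemma 1.** *In this instance, $\mathrm{NA}\le N\varphi(a)$.*

*Proof.* A group from which $s$ elements are chosen is covered with probability $h(s)=1-(1-a)^s$. Extend $h$ linearly between consecutive integers. The extension is increasing and concave, so $\mathrm{NA}\le Nh(1/a)$. With $j=\lfloor1/a\rfloor$,

$$h(1/a)=1-(1-a)^j+(1/a-j)\,a(1-a)^j=\varphi(a).\qquad\square$$

**Lemma 2.** *In this instance, $\mathrm{OPT}\ge N-1-\frac12\sqrt N$.*

*Proof.* Try elements of one group until it is covered, then move to the next group. This covers $\min\{N,B\}$ groups, where $B$ is binomial with parameters $k$ and $a$. We have $N-1\le ka\le N$, and

$$\mathbb E\min\{N,B\}\ge\mathbb E\min\{ka,B\}=ka-\tfrac12\mathbb E|B-ka|\ge ka-\tfrac12\sqrt{ka}.\qquad\square$$

If $G$ has top probability $p>0$, take $\beta$ to be the top of its support, so that $a=p$. If $p=0$, let $\beta$ approach the top from below, so that $a\to0$. Taking $N$ large gives the following bound.

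**Corollary 3.** *Let $G$ have top probability $p$ and not be concentrated at zero. The adaptivity gap for cardinality constraints and variables with distribution $G$ is at least $1/\varphi(p)$.*

## 3 Adaptivity Gap: The Exact Value for Independent Failures

In this section each $X_i$ equals 1 with probability $p>0$ and 0 otherwise, and we view $f$ as a set function. The constraint is a representable matroid. That is, there are vectors $v_1,\dots,v_n$ spanning a $k$-dimensional space $U$ over some field, and a set is feasible if its vectors are linearly independent. Vectors in general position in $\mathbb R^k$ give the cardinality constraint.

**Theorem 4.** *For every such instance, $\mathrm{NA}\ge\varphi(p)\,\mathrm{OPT}$. The adaptivity gap of this class is exactly $1/\varphi(p)$.*

A run of the optimal policy has $pk$ successes on average, so there is room for the successes of about $1/p$ runs. The difficulty is that different runs may use the same elements, and their union may be infeasible. We show that runs can be selected that avoid both problems and are, in total, at least as valuable as average runs.

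A *decision tree* is a complete binary tree of depth $k$ whose internal nodes are labeled by elements, such that the vectors along each root-to-leaf path form a basis of $U$. Each internal node has a success edge and a failure edge. For a leaf $\ell$, let $A(\ell)$ be the set of elements at which the path to $\ell$ takes the success edge. A *$q$-random leaf* equals $\ell$ with probability $q^{|A(\ell)|}(1-q)^{k-|A(\ell)|}$.

For the rest of this section, $\wedge$ denotes the product in the exterior algebra $\Lambda U$. To each leaf we assign

$$\omega_\ell=\bigwedge_{i\in A(\ell)}v_i,$$

with factors in the order of the path. The empty product is 1.

**Lemma 5.** *For every decision tree, the elements $\omega_\ell$ form a basis of $\Lambda U$.*

*Proof.* There are $2^k=\dim\Lambda U$ leaves, so it suffices to prove linear independence. We use induction on $k$, the case $k=0$ being trivial.

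Let $v$ be the vector at the root, and let $\pi:\Lambda U\to\Lambda(U/\langle v\rangle)$ be the quotient homomorphism. Extending $v$ to a basis shows that $\pi(\alpha)=0$ if and only if $v\wedge\alpha=0$. Both subtrees of the root are decision trees for $U/\langle v\rangle$.

A linear relation among the $\omega_\ell$ has the form $v\wedge\alpha+\alpha'=0$. Here $\alpha$ is a combination of the products assigned to the leaves of the success subtree, and $\alpha'$ is a combination of those of the failure subtree. Applying $\pi$ gives $\pi(\alpha')=0$, so by induction all coefficients of $\alpha'$ vanish. Then $v\wedge\alpha=0$, hence $\pi(\alpha)=0$, and by induction the coefficients of $\alpha$ vanish too. $\square$

The next statement is the exchange lemma.

**Lemma 6.** *Let $\mathcal T_0,\dots,\mathcal T_m$ be decision trees, and let $q_0,\dots,q_m\ge0$ sum to 1. Let $w_j$ be any real function on the leaves of $\mathcal T_j$, and let $\bar w_j$ be its expectation at a $q_j$-random leaf. Then there are leaves $\ell_j$ of $\mathcal T_j$ such that the sets $A(\ell_j)$ are pairwise disjoint, their union is a base of the matroid, and*

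$$\sum_j w_j(\ell_j)\ge\sum_j\bar w_j.$$

*Proof.* Fix a basis $b_1,\dots,b_k$ of $U$. For $I\subseteq[k]$, let $b_I=\bigwedge_{i\in I}b_i$ and $\nu(I)=\sum_{i\in I}2^i$. The *leading set* of a nonzero element of $\Lambda U$ is the set $I$ with largest $\nu(I)$ among those for which $b_I$ has a nonzero coefficient.

Fix $j$ and $s$, and list the $\binom ks$ leaves of $\mathcal T_j$ with $s$ successes in order of non-increasing weight. Perform Gaussian elimination on the elements $\omega_\ell$ in this order. That is, while the current element has the same leading set as an earlier reduced element, cancel that term by subtracting a multiple of the earlier one. By Lemma 5 no element becomes zero. The reduced elements therefore have distinct leading sets, and these are all the $s$-subsets of $[k]$.

Doing this for every $s$ gives a bijection $I\mapsto\lambda_j(I)$ from the subsets of $[k]$ to the leaves of $\mathcal T_j$, together with reduced elements $u_j(I)$, such that:

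1. $|A(\lambda_j(I))|=|I|$.
2. The leading set of $u_j(I)$ is $I$.
3. $u_j(I)$ is a linear combination of elements $\omega_\ell$ with $|A(\ell)|=|I|$ and $w_j(\ell)\ge w_j(\lambda_j(I))$.

Assign each index in $[k]$ independently to a part $I_j$ with probability $q_j$. By property 1, $\lambda_j(I_j)$ is a $q_j$-random leaf. Hence we can fix a partition $(I_0,\dots,I_m)$ with

$$\sum_jw_j(\lambda_j(I_j))\ge\sum_j\bar w_j .$$

We claim that $u_0(I_0)\wedge\dots\wedge u_m(I_m)\ne0$. Expand each factor in the basis $\{b_J\}$. A term $b_{J_0}\wedge\dots\wedge b_{J_m}$ has $|J_j|=|I_j|$ and $\nu(J_j)\le\nu(I_j)$ for all $j$. It is nonzero only if the sets $J_j$ partition $[k]$. In that case $\sum_j\nu(J_j)=\nu([k])=\sum_j\nu(I_j)$, which forces $J_j=I_j$ for all $j$. So exactly one term survives, and its coefficient is nonzero by property 2.

Now expand the same product using property 3. Since it is nonzero, there are leaves $\ell_j$ with $w_j(\ell_j)\ge w_j(\lambda_j(I_j))$ and $\omega_{\ell_0}\wedge\dots\wedge\omega_{\ell_m}\ne0$. The latter is a product of $k$ of the vectors $v_i$. Thus no element is repeated, and the $k$ elements form a base. $\square$

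We also use a sampling inequality of Feige, Mirrokni and Vondrák [9]. If $h$ is a submodular set function and $A[q]$ contains each element of $A$ independently with probability $q$, then

$$\mathbb E\,h(A[q])\ge(1-q)h(\emptyset)+q\,h(A). \tag{3}$$

*Proof* **[Theorem 4]**. Let $S$ and $A$ be disjoint. Condition on $S[p]$ and apply (3) to $f(S[p]\cup\cdot)$. By monotonicity,

$$F(S\cup A)\ge(1-p)F(S)+p\,f(A). \tag{4}$$

There is a deterministic optimal policy, and by monotonicity we may assume that it always chooses a base. It is then a decision tree $\mathcal T$, and $\mathbb Ef(A(\ell))=\mathrm{OPT}$ for a $p$-random leaf $\ell$. For $1\le j\le m$, set

$$\mathcal T_j=\mathcal T,\qquad q_j=p,\qquad w_j(\ell)=p(1-p)^{m-j}f(A(\ell)).$$

One more tree accounts for the remainder $q_0=r$. Write $X_i=\max\{M_i,Y_i\}$, where $M_i$ and $Y_i$ are independent Bernoulli variables with means $r$ and $(p-r)/(1-r)$. Run $\mathcal T$ on $X$. Let $A$ be its set of successes, and let $T\subseteq A$ consist of the chosen elements with $M_i=1$. Given $X$, the set $T$ is distributed as $A[r/p]$. By (3),

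$$\mathbb EF(T)=\mathbb Ef(A[r])\ge r\,\mathrm{OPT}.$$

Fix a value of $Y$ with $\mathbb E[F(T)\mid Y]\ge r\,\mathrm{OPT}$. For this value, the run is a decision tree $\mathcal T_0$ that branches on the variables $M_i$, and $T$ is the success set of an $r$-random leaf. Set $w_0(\ell)=(1-p)^mF(A(\ell))$.

Apply Lemma 6, and let $S$ be the resulting base $A(\ell_0)\cup\dots\cup A(\ell_m)$. Using (4) $m$ times,

$$F(S)\ge\sum_{j=0}^m w_j(\ell_j)\ge\Big(r(1-p)^m+\sum_{j=1}^mp(1-p)^{m-j}\Big)\mathrm{OPT}=\varphi(p)\,\mathrm{OPT}.$$

Corollary 3 gives the matching lower bound on the gap. $\square$

## 4 Adaptivity Gap: Arbitrary Distributions

We return to a cardinality constraint and allow arbitrary distributions.

**Theorem 7.** *If every element has top probability at least $p>0$, then for every $k$,*

$$\mathrm{NA}\ge\max\Big\{1-e^{-1-p/120},\ \frac1{2-p}\Big\}\,\mathrm{OPT}.$$

Fix an adaptive policy. Let $O$ be its outcome, let $v=\mathbb Ef(O)$, and let $x_i$ be the probability that it chooses $i$. Then $|x|\le k$.

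The bound of [3] comes from sampling each element independently with probability $x_i$. We build a better fractional solution in rounds, adding elements that take their top value in a simulated run. Elements whose fractional weight is already large may have no room for this. We sample those independently, and we compensate using slack in the usual analysis.

For $z\in[0,1]^n$, let $R_z$ have independent coordinates, the $i$-th being a fresh copy of $X_i$ with probability $z_i$ and zero otherwise. Then $F(z)=\mathbb Ef(R_z)$ is the multilinear extension of $F$. By monotonicity and (1), its partial derivatives are nonnegative and non-increasing in $z$. In particular, $F$ is concave along nonnegative directions. Pipage rounding ([1, 5]; see [3, Lemma 11]) gives

$$F(z)\le\mathrm{NA}\qquad\text{for all }z\in[0,1]^n\text{ with }|z|\le k. \tag{5}$$

For $0\le q\le p$, we *$q$-mark* a run as follows. Whenever the policy chooses $i$ and observes $X_i=t_i$, mark $i$ with probability $q/p_i$. Given the past, each chosen element is marked with probability exactly $q$.

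**Lemma 8.** *Let $L\subseteq[n]$, and let $T$ be the set of marked elements of $L$ in a $q$-marked run. Let $R$ be a random vector in $[0,1]^n$ and $X'$ a copy of $X$, with $R$, $X'$ and the run independent. Then*

$$\mathbb Ef(R\vee X'_T)-\mathbb Ef(R)\ge q\,\big(\mathbb Ef(R\vee O_L)-\mathbb Ef(R)\big).$$

*Proof.* Start with $B=C=R$. When the policy chooses $i\in L$, replace $C$ by $C\vee X_i\mathbf 1_i$. If $i$ is marked, also replace $B$ by $B\vee X_i'\mathbf 1_i$. A marked element has $X_i=t_i\ge X'_i$, so $B\le C$ throughout.

Condition on everything revealed up to the choice of $i$. The expected increase of $f(B)$ is $q\,\mathbb E[f(B\vee X'_i\mathbf 1_i)-f(B)]$. By (1), this is at least $q$ times the expected increase of $f(C)$. Summing over the steps proves the lemma. $\square$

Define $W_L(z)=\mathbb Ef(R_z\vee O_L)$, where $R_z$ is independent of the run. This function is non-decreasing in $z$ and in $L$. It satisfies $W_\emptyset=F$ and $W_{[n]}\ge v$. The next lemma is the argument of [3, 17] in differential form, with an additional factor $1-pz_i$.

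**Lemma 9.**

*(a) For disjoint $L,H\subseteq[n]$,*

$$W_{L\cup H}(z)\le W_L(z)+\sum_{i\in H}x_i(1-pz_i)\,\partial_iF(z).$$

*(b) If $y\ge z$, $s\ge0$ and $y+sx_L\in[0,1]^n$, then*

$$W_L(z)-F(y+sx_L)\le e^{-s}\big(W_L(z)-F(y)\big).$$

*Proof.* The event that the policy chooses $i$ is independent of $X_i$. Adding the coordinates in $H$ one at a time and using (1), we get

$$W_{L\cup H}(z)-W_L(z)\le\sum_{i\in H}x_i\,\mathbb E[f(R_z\vee X_i\mathbf 1_i)-f(R_z)].$$

Condition on the $i$-th coordinate of $R_z$. With probability at least $pz_i$ it equals $t_i$, and then the increment is zero. For any other value, (1) bounds the expected increment by the one obtained when this coordinate is zero, which is $\partial_iF(z)$. This proves (a).

For (b), apply (a) to the sets $\emptyset$ and $L$ at the point $y+sx_L$. This gives

$$\frac{d}{ds}F(y+sx_L)\ge W_L(y+sx_L)-F(y+sx_L)\ge W_L(z)-F(y+sx_L),$$

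and (b) follows by integration. $\square$

Now fix $0<q\le\min\{p/5,\,1/6\}$, and put

$$\theta=\frac qp\le\frac15,\qquad g=1-(1-q)e^{-2q}.$$

From $e^{-2q}\ge1-2q+2q^2-\frac43q^3$ we get $1-g\ge1-3q+4q^2-\frac{10}3q^3\ge1-3q+3q^2$. Hence

$$g\le3q(1-q). \tag{6}$$

By Lemma 9(b), a budget of $3q|x_L|$ closes a fraction $1-e^{-3q}$ of the distance from $F(z)$ to $W_L(z)$. The next lemma raises this fraction to $g$. It respects the budget exactly, although the number of marked elements is random.

**Lemma 10.** *Let $z\in[0,1]^n$ satisfy $z_i+\theta+3qx_i\le1$ for all $i\in L$. Call a vector $u$ admissible if it is supported on $L$, satisfies $0\le u_i\le\theta+3qx_i$, and has $|u|\le3q|x_L|$. Then some admissible $u$ satisfies*

$$F(z+u)-F(z)\ge g\,\big(W_L(z)-F(z)\big).$$

*Proof.* Let $V=W_L(z)-F(z)$. We may assume $V>0$, and then $|x_L|>0$. Let $g_0V$ be the maximum of $F(z+u)-F(z)$ over admissible $u$. Suppose that $g_0<g$, and set $c=(1-g_0)e^{2q}$, so that $c>1-q$.

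Let $A$ be the set of marked elements of $L$ in a $p$-marked run. Define the random variables

$$\sigma=\frac{\theta|A|}{|x_L|},\qquad\gamma=\frac{F(z+\theta\mathbf 1_A)-F(z)}{V}.$$

Then $\mathbb E\sigma=\theta p=q$. Keeping each element of $A$ independently with probability $\theta$ produces the set $T$ of a $q$-marked run. Given $A$, the vector $R_z\vee X'_T$ has independent coordinates. By the union bound, each is stochastically dominated by the corresponding coordinate of $R_{z+\theta\mathbf 1_A}$. Lemma 8 therefore gives $\mathbb E\gamma\ge q$.

We claim that for every $A$,

$$\gamma\le1-c+c(\sigma-q). \tag{7}$$

If $\sigma\le3q$, the vector $\theta\mathbf 1_A+(3q-\sigma)x_L$ is admissible. Lemma 9(b) gives $1-g_0\le e^{-(3q-\sigma)}(1-\gamma)$. Hence $\gamma\le1-ce^{q-\sigma}\le1-c(1+q-\sigma)$, which is (7).

If $\sigma>3q$, the vector $(3q/\sigma)\theta\mathbf 1_A$ is admissible, and concavity gives $g_0\ge(3q/\sigma)\gamma$. Thus

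$$\gamma\le g_0+\frac{g_0}{3q}(\sigma-3q).$$

Here $g_0=1-ce^{-2q}\le1-c+2cq$. Also $g_0/(3q)<1-q<c$ by (6). Substituting these two bounds gives (7).

Taking expectations in (7) yields $q\le1-c<q$, a contradiction. $\square$

*Proof* **[Theorem 7]**. Let $K=\lceil5/(6p)\rceil$ and $q=1/(6K)$. Then $q\le\min\{p/5,1/6\}$ and $K\le5/(3p)$. Write $D(z)=v-F(z)$.

We advance a time parameter $t$ from $1/2$ to $1$ in $K$ rounds of length $3q$. We maintain a vector $z$ such that

$$z\ge x/2,\qquad z+(1-t)x\le\mathbf 1_{[n]},\qquad|z|\le t|x|. \tag{8}$$

Initially $z=x/2$. Then (8) holds, and Lemma 9(b), applied from the origin with $L=[n]$, gives $D(z)\le e^{-1/2}v$.

In each round, let $H=\{i:z_i>2/5\}$ and $L=[n]\setminus H$. First set $z'=z+3qx_H$, which lies in $[0,1]^n$ by (8). Let

$$h=\sum_{i\in H}x_i(1-pz'_i)\,\partial_iF(z')\ge0 .$$

For $i\in H$ we have $1-pz_i'\le1-2p/5\le1-2q\le e^{-2q}$. Since the partial derivatives are non-increasing,

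$$D(z')\le D(z)-3q\sum_{i\in H}x_i\,\partial_iF(z')\le D(z)-3qe^{2q}h. \tag{9}$$

For $i\in L$, (8) gives $(1-t)x_i\le x_i/2\le z_i\le2/5$, and so

$$z'_i+\theta+(1-t)x_i\le1. \tag{10}$$

As $3q\le1-t$, Lemma 10 applies at $z'$. Let $u$ be the vector it provides, and set $z''=z'+u$. By (10) and admissibility, $z''$ satisfies (8) at time $t+3q$.

Lemma 9(a) gives $W_L(z')\ge v-h$. Using (9) and then (6),

$$\begin{aligned}
D(z'')&\le D(z')-g\,\big(D(z')-h\big)\\
&\le(1-g)D(z)+h\,\big(g-3qe^{2q}(1-g)\big)\\
&=(1-g)D(z)+h\,\big(g-3q(1-q)\big)\\
&\le(1-g)D(z).
\end{aligned}$$

We replace $z$ by $z''$ and continue. Since $1-g\le e^{-3q-q^2/2}$, the final vector satisfies

$$D(z)\le e^{-1/2-3qK-Kq^2/2}\,v=e^{-1-1/(72K)}\,v\le e^{-1-p/120}\,v.$$

By (8) and (5), $\mathrm{NA}\ge(1-e^{-1-p/120})\,v$.

The second bound refines the argument of [4]. Let $X'$ be an independent copy of $X$, and let $S$ be the set chosen so far by the policy running on $X$. Put $B=X'_S$ and $C=X_S\vee X'_S$. Condition on the past, let $i$ be the next element, and let $\delta=\mathbb E[f(C\vee X_i\mathbf 1_i)-f(C)]$.

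By (1), $f(B)$ increases by at least $\delta$ in expectation. Adding $X_i$ to $C$ gains $\delta$ in expectation. Adding $X'_i$ afterwards gains nothing if $X_i=t_i$, and at most $\delta$ in expectation otherwise. So $f(C)$ increases by at most $(2-p)\delta$ in expectation. Summing over the steps, the final set $S$ satisfies

$$v-f(0)\le(2-p)\big(\mathbb EF(S)-f(0)\big).$$

Since $f(0)\ge0$, this gives $\mathrm{NA}\ge v/(2-p)$. The policy was arbitrary, so both bounds hold with $\mathrm{OPT}$ in place of $v$. $\square$

Combining Theorem 7 with Corollary 3 and (2), and using [3] when $p=0$, identifies the distributions for which $e/(e-1)$ is tight.

**Corollary 11.** *Let $G$ have top probability $p$ and not be concentrated at zero. Let $\rho(G)$ be the infimum of $\mathrm{NA}/\mathrm{OPT}$ over cardinality-constrained instances whose variables have distribution $G$. Then*

$$1-e^{-1-p/120}\le\rho(G)\le\varphi(p)\le1-\frac1e+\frac pe.$$

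*In particular, $\rho(G)=1-1/e+\Theta(p)$, and the adaptivity gap for $G$ equals $e/(e-1)$ if and only if $p=0$.*

Finally, suppose that repetition is allowed. Each choice of an element uses one unit of budget and draws a fresh outcome, and the coordinate keeps the largest outcome drawn. Lemmas 1 and 2 hold unchanged in this model, so the following bound is tight as $k\to\infty$.

**Theorem 12.** *If repetition is allowed and every element has top probability at least $p>0$, then*

$$\mathrm{NA}\ge\frac{\varphi(p)}{1+\frac1{2\sqrt k}}\,\mathrm{OPT}.$$

*Proof.* We may assume that the policy makes exactly $k$ choices. The proof of Lemma 8 applies with a separate fresh copy for each choice, and with $T$ a multiset.

Take $m+1$ independent runs, one of them $r$-marked and the others $p$-marked. Let $T$ be the multiset of all marked choices. Apply Lemma 8 to each run in turn, with $L=[n]$ and with $R$ formed by the fresh outcomes of the choices marked in earlier runs. This gives

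$$v-\mathbb EF(T)\le(1-r)(1-p)^m\,v,$$

so $\mathbb EF(T)\ge\varphi(p)v$.

By (1), $F$ is a nonnegative monotone submodular function of the set of choices. If $|T|>k$, repeatedly discarding a choice of least marginal value leaves $k$ choices of value at least $(k/|T|)F(T)$. Hence $F(T)\le\mathrm{NA}\cdot\max\{1,|T|/k\}$ in all cases.

The size $|T|$ is a sum of independent Bernoulli variables. Its mean is $(r+mp)k=k$ and its variance is at most $k$. Therefore $\mathbb E\max\{1,|T|/k\}\le1+\frac1{2\sqrt k}$, and the theorem follows. $\square$
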